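# Forcing Uniqueness in Linear Semi-infinite Optimization by a Change on One Small Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be an $n$-dimensional space of continuous functions on a compact domain in $\mathbb R^d$, containing a strictly positive function. We change $V$ on an arbitrarily small ball and add at most $\lceil (n-1)/d\rceil$ dimensions. The resulting linear semi-infinite program has a unique solution for every strictly positive objective and every differentiable right-hand side. The number of added dimensions is best possible. In particular, on convex domains in any number of variables there are dense sequences of smooth spaces with Property B. For $d\ge2$ the change on the ball cannot simply be omitted: no space which contains the polynomials of degree six, and is of class $C^6$ near one interior point, has Property B. The polynomials can nevertheless be kept unchanged if the objectives are given by weights lying between fixed positive bounds.

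## INTRODUCTION

Let $K\subset\mathbb R^d$ be compact, with $K=\overline{\operatorname{int}K}$, and let $u_i^j,f_j\in C(K)$. We study uniqueness in the following problem.

**PROBLEM I.** *Maximize a linear functional $p(\mathbf a)$, $\mathbf a\in\mathbb R^n$, subject to*
$$\sum_{i=1}^n a_iu_i^j(x)\le f_j(x),\qquad x\in K,\quad j=1,\dots,m.$$

The aim of a Haar-type theory is to find systems $\{u_i^j\}$ for which the solution is unique whatever the data. For $m=1$ the problem is that of best one-sided $L_1$-approximation with a weight. If $\operatorname{int}K$ is connected and $n\ge2$, uniqueness for all continuous data is impossible. This goes back to Pinkus and Totik [9]; see [13, Theorem 2.4]. For differentiable data on an interval, uniqueness was proved for polynomials by Bojanic and DeVore [1], for suitable Haar spaces by DeVore [3], and for splines by Pinkus [6].

The spaces which give uniqueness for all $C^1$ data and all weights are those with *Property B* of Pinkus and Strauss [7, 8]. Strauss [13] carried this theory over to Problem I and drew attention to two gaps. Few spaces with Property B were known when $d>1$, and the theory for all objectives had not been extended to $m>1$.

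There were reasons to expect such spaces to be rare. Mairhuber's theorem [5] excludes nontrivial Haar spaces in several variables. Property A, the analogue for two-sided $L_1$-approximation, imposes strong structural conditions [10, 12]. In the related setting of the truncated moment problem, di Dio and Schmüdgen [4] found singular interior moment sequences for particular systems, and these correspond to failures of Property B.

We show that, on the contrary, Property B places no restriction on a space outside an arbitrarily small ball. All spaces below are finite-dimensional and contain a strictly positive function.

Our main result is Theorem 2.3. Every $n$-dimensional space coincides, outside a prescribed ball, with a space of dimension at most $n+\lceil (n-1)/d\rceil$ which gives uniqueness for all weights and all differentiable data. The data need be differentiable only on the ball. The bound on the dimension is sharp for all $n\ge2$ and $d\ge1$. For $m>1$ it follows that a single additional constraint, with some additional variables, forces uniqueness.

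On convex domains with piecewise smooth boundary we then obtain three further results.

1. There are $C^\infty$ spaces with Property B which approximate every continuous function uniformly. There are others which, for strictly positive functions, attain the same order of one-sided approximation as the polynomials.
2. For $d\ge2$, the polynomials of any given degree lie in a $C^\infty$ space which gives uniqueness for all $C^1$ data and all weights $1\le w\le\Lambda$, where $\Lambda$ is prescribed. For all other weights its solution sets are at most segments.
3. For $d\ge 2$ and degree at least six, the restriction on the weights cannot be removed in any space which is $C^6$ near one interior point. This applies in particular to spline spaces on finite partitions.

Section 1 recalls the known results which we use. The construction is given in Section 2, and its approximation power is studied in Section 3. Sections 4 and 5 treat spaces which contain the polynomials.

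## 1. Property B and the Kuhn–Tucker Conditions

Let $U\subset C(K)$ be a finite-dimensional space containing a strictly positive function. A linear functional $p$ on $U$ is *strictly positive* if $p(v)>0$ whenever $v\in U$, $v\ge0$, $v\ne0$.

**PROBLEM II.** *Given a strictly positive $p$ and $f\in C(K)$, maximize $p(u)$ over all $u\in U$ with $u\le f$.*

The strictly positive functionals are exactly those for which the solution set is nonempty and bounded. They are also exactly the functionals $p(u)=\int_Kuw$ with $w$ continuous and strictly positive [13, Theorem 1.2 and Proposition 2.2]. Our objective has the opposite sign to that of [13].

We write $Z(u)$ for the zero set of $u$ in $K$, and $\Pi_N$ for the polynomials of total degree at most $N$. An interior zero at which $\nabla u=0$ is called *singular*.

Whenever Property B is mentioned, and throughout Sections 3–5, the set $K$ is convex with piecewise smooth boundary. For $u\in C^1(K)$, let $Z_1(u)$ consist of the singular zeros and of the boundary zeros at which all tangential derivatives vanish. A zero which is a local minimum of $u$ on $K$ belongs to $Z_1(u)$.

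**DEFINITION 1.1.** A space $U\subset C^1(K)$ has *Property $B^k$* if, for all linearly independent $u_0,\dots,u_k\in U$, there is a nonzero $v\in U$ such that
$$v\ge0,\qquad Z_1(u_0)\cap\dots\cap Z_1(u_k)\subset Z(v).$$
Property $B^0$ is called *Property B*.

**THEOREM 1.2** [13, Theorems 2.11 and 2.13]. *Let $U\subset C^1(K)$ and $\dim U\ge2$. The solution set of Problem II has dimension at most $k$, for all $f\in C^1(K)$ and all strictly positive $p$, if and only if $U$ has Property $B^k$.*

We also use the Kuhn–Tucker theorem in the following form [13, Theorem 1.3]. Suppose that $u^*$ maximizes a linear functional $p$ on a finite-dimensional space of continuous functions, subject to $u\le f$ on a compact set. Suppose also that some $u$ satisfies these constraints strictly. Then $p$ is integration against a finitely supported positive measure carried by the zeros of $f-u^*$ in that set.

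**LEMMA 1.3.** *Let $u_1,u_2$ solve Problem II and put $u=u_1-u_2$. There is a finitely supported positive measure $\mu$ which represents $p$ on $U$ and satisfies $\operatorname{supp}\mu\subset Z(u)$. Every point of $\operatorname{supp}\mu\cap\operatorname{int}K$ at which $f,u_1,u_2$ are differentiable is a singular zero of $u$.*

*Proof.* Let $\mu$ be a Kuhn–Tucker measure for $u_1$. Then
$$\int(f-u_2)\,d\mu=p(u_1)-p(u_2)=0.$$
Hence both nonnegative functions $f-u_1$ and $f-u_2$ vanish on $\operatorname{supp}\mu$. Their gradients vanish at the interior points of this set where they exist. ∎

## 2. Modification on a Small Ball

We construct functions on a simplex which can have a singular zero only when their coefficients agree in sign. They come from the arithmetic–geometric mean inequality, as do the forms studied by Reznick [11].

Put $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. Let $\sigma\subset\mathbb R^d$ be a $d$-simplex with barycentric coordinates $b_0,\dots,b_d$, regarded as affine functions on $\mathbb R^d$. Define
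$$\kappa_l=\frac{\psi(b_l)}{\psi(b_0)+\dots+\psi(b_d)}\quad(0\le l\le d),\qquad \kappa_*=(\kappa_0\cdots\kappa_d)^{1/(d+1)}.$$
The denominator is positive because $\sum b_l=1$. Since $\psi(t)^{1/(d+1)}=\psi((d+1)t)$, all these functions belong to $C^\infty(\mathbb R^d)$. They are nonnegative, $\sum_{l=0}^d\kappa_l=1$, and $\kappa_*>0$ precisely on $\operatorname{int}\sigma$.

**LEMMA 2.1.** *Suppose that $h=\sum_{l=0}^da_l\kappa_l+c\kappa_*$ has a singular zero in $\operatorname{int}\sigma$. Then one of the following holds:*

(a) *$a_0=\dots=a_d=c=0$;*

(b) *all $a_l>0$, and $h\ge0$ on $\mathbb R^d$;*

(c) *all $a_l<0$, and $h\le0$ on $\mathbb R^d$.*

*Proof.* We may clear the denominator and consider
$$H=\sum_l a_l\psi(b_l)+c\,\Gamma,\qquad \Gamma=\prod_l\psi(b_l)^{1/(d+1)}.$$
At the singular zero put $t_l=a_l\psi(b_l)+c\,\Gamma/(d+1)$. The equations $H=0$ and $\nabla H=0$ read
$$\sum_l t_l=0,\qquad \sum_l t_lb_l^{-2}\nabla b_l=0.$$
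Up to a factor, the only linear relation among the $\nabla b_l$ is $\sum\nabla b_l=0$. Hence $t_l=sb_l^2$ for some $s$, and the first equation gives $s=0$. Thus, at this point,
$$a_l\psi(b_l)=-\frac{c\,\Gamma}{d+1},\qquad l=0,\dots,d.$$

If $c=0$, we have (a). If $c<0$, all $a_l$ are positive, and multiplying the equations gives $-c=(d+1)(a_0\cdots a_d)^{1/(d+1)}$. The arithmetic–geometric mean inequality now shows that $H\ge0$ everywhere. If $c>0$, replace $h$ by $-h$. ∎

We next use several simplices to compare all the coefficients in a system of nonnegative functions. The data are as follows.

* Nonnegative functions $e_1,\dots,e_n\in C(K)$ whose sum is strictly positive.
* Tuples $(i(j,0),\dots,i(j,d))$, $j=1,\dots,J$, of indices from $\{1,\dots,n\}$, with repetitions allowed. We join two indices if they occur in a common tuple, and require the resulting graph on $\{1,\dots,n\}$ to be connected.
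* Disjoint closed balls $O_j\subset\operatorname{int}K$, simplices $\sigma_j\subset\operatorname{int}O_j$, and $C^\infty$ functions $0\le\theta_j\le1$ supported in $O_j$ and equal to $1$ on $\sigma_j$.
* A number $\eta>0$.

Let $\kappa_{j,l}$ and $v_j=\kappa_{j,*}$ be the functions belonging to $\sigma_j$. With $\theta=\sum_j\theta_j$, set
$$\lambda_i=(1-\theta)e_i+\eta\sum_{(j,l):\,i(j,l)=i}\theta_j\kappa_{j,l},\qquad U=\operatorname{span}\{\lambda_1,\dots,\lambda_n,v_1,\dots,v_J\}.\tag{2.1}$$
The function $\sum\lambda_i=(1-\theta)\sum e_i+\eta\theta$ is strictly positive.

**PROPOSITION 2.2.** *For the space (2.1), Problem II has a unique solution for every strictly positive $p$ and every $f\in C(K)$ which is differentiable on $\bigcup_j\operatorname{int}\sigma_j$. If the $e_i$ belong to $C^1(K)$, then $U$ has Property B.*

*Proof.* Every $u\in U$ can be written as
$$u=(1-\theta)\sum_ia_ie_i+\eta\sum_j\theta_jh_j,\qquad h_j=\sum_la_{i(j,l)}\kappa_{j,l}+c_jv_j.\tag{2.2}$$
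On $\sigma_j$ we have $u=\eta h_j$. In particular, all members of $U$ are smooth there.

Suppose that $u$ has a singular zero in every $\operatorname{int}\sigma_j$. By Lemma 2.1, the coefficients in each tuple are all zero, all positive, or all negative. Since the graph is connected, the same alternative holds for every tuple. Lemma 2.1 and (2.2) therefore give
$$u\ge0\ \text{ on }K\qquad\text{or}\qquad u\le0\ \text{ on }K.\tag{2.3}$$

Now let $u$ be the difference of two solutions, and take $\mu$ from Lemma 1.3. Since $\int v_j\,d\mu=p(v_j)>0$, the support of $\mu$ meets every $\operatorname{int}\sigma_j$. Hence (2.3) holds. As $p(u)=0$ and $p$ is strictly positive, $u=0$.

For Property B, let $u\in U\setminus\{0\}$. If $Z_1(u)$ misses some $\operatorname{int}\sigma_j$, take $v=v_j$. Otherwise (2.3) allows us to take $v=\pm u$. ∎

We can now prove the main result.

**THEOREM 2.3.** *Let $V\subset C(K)$ have dimension $n\ge2$ and contain a strictly positive function. Let $O\subset\operatorname{int}K$ be a closed ball. There is a space $U\subset C(K)$, containing a strictly positive function, with the following properties.*

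(a) *The restrictions of $U$ and $V$ to $K\setminus O$ coincide, and*
$$\dim U\le n+\Big\lceil\frac{n-1}{d}\Big\rceil.$$

(b) *Problem II for $U$ has a unique solution for every strictly positive $p$ and every $f\in C(K)$ which is differentiable on $\operatorname{int}O$.*

(c) *If $V\subset C^r(K)$, $1\le r\le\infty$, then $U\subset C^r(K)$ and $U$ has Property B.*

*If $V$ contains the constants, $U$ can be chosen to contain them too.*

*Proof.* Choose a basis $e,g_2,\dots,g_n$ of $V$ with $e>0$. For small $s>0$ the functions
$$e_i=\frac{e+sg_i}{n}\quad(2\le i\le n),\qquad e_1=e-\sum_{i=2}^ne_i$$
form a basis of strictly positive functions with sum $e$.

Divide $\{2,\dots,n\}$ into $J=\lceil(n-1)/d\rceil$ groups of at most $d$ indices. Complete each group to a $(d+1)$-tuple with copies of the index $1$. The associated graph is connected. Choose the balls $O_j$ inside $O$ and define $U$ by (2.1).

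Assertion (a) and the smoothness follow from (2.1). The rest of (b) and (c) is Proposition 2.2. If $e=1$ and $\eta=1$, then $\sum\lambda_i=1$. ∎

The number of added dimensions cannot be reduced.

**THEOREM 2.4.** *For every $n\ge2$ and every closed ball $O\subset\operatorname{int}K$ there is an $n$-dimensional space $V$ of polynomials, containing the constants, with the following property. If $U$ has Property B and $U|_{K\setminus O}=V|_{K\setminus O}$, then*
$$\dim U\ge n+\Big\lceil\frac{n-1}{d}\Big\rceil.$$

*Proof.* Fix $x_0\in\operatorname{int}K\setminus O$, let $t$ be the first coordinate of $x-x_0$, and put
$$V=\operatorname{span}\{1,t^3,t^5,\dots,t^{2n-1}\}.$$
Let $G$ consist of the members of $U$ which vanish outside $O$, and let $g=\dim G$. Then $\dim U=n+g$. Choose $x_1,\dots,x_g\in O$ such that no nonzero member of $G$ vanishes at all of them.

Suppose that $n+g>1+(d+1)g$. Then some nonzero $u\in U$ vanishes at $x_0$ and has singular zeros at $x_1,\dots,x_g$. The zero $x_0$ is singular as well, because every member of $V$ has zero gradient there.

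Property B gives a nonzero $v\ge0$ vanishing at $x_0,\dots,x_g$. Outside $O$, this function is an odd polynomial in $t$. It is nonnegative near $x_0$, so that polynomial is zero. Thus $v\in G$, and hence $v=0$, a contradiction. Therefore $dg\ge n-1$. ∎

We turn to several constraints. Apart from linear independence and the existence of a positive combination, nothing is assumed about the original system.

**COROLLARY 2.5.** *In Problem I, suppose that the tuples $(u_i^1,\dots,u_i^m)$, $1\le i\le n$, are linearly independent and that $n\ge2$. Suppose also that some linear combination of them is strictly positive in every component. Put $n'=n+\lceil(n-1)/d\rceil$. There are $C^\infty$ functions $u_1^0,\dots,u_{n'}^0$ on $K$ with the following property. Adjoin the variables $a_{n+1},\dots,a_{n'}$ and the constraint*
$$\sum_{i=1}^{n'}a_iu_i^0(x)\le f_0(x),\qquad x\in K.$$
*Then, for all continuous $f_1,\dots,f_m$, all $f_0\in C^1(K)$, and all linear objectives on $\mathbb R^{n'}$, the solution set is a single point whenever it is nonempty and bounded.*

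*Proof.* Take disjoint translates $K_0,\dots,K_m$ of $K$. The original constraints define an $n$-dimensional space on $K_1\cup\dots\cup K_m$. Choose a positive basis as above and extend each of its members by $1$ to $K_0$.

Apply the construction of Theorem 2.3 on $\bigcup K_j$, with $O\subset\operatorname{int} K_0$. The original constraints are unchanged, and the restrictions to $K_0$ give the new one. An objective with nonempty bounded solution set is strictly positive, so Theorem 2.3(b) applies. ∎

*Remark.* Thus, for $m>1$, uniqueness for all objectives imposes no Haar-type condition on a proper subsystem of the constraints. For $m=1$, no condition on the restriction of $U$ to the complement of a ball, other than smoothness and the presence of a positive function, is necessary for Property B.

## 3. Approximation from Spaces with Property B

Let
$$E(f,U)=\min\Big\{\int_K(f-u):u\in U,\ u\le f\Big\}.$$
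For strictly positive $f$, the modification costs arbitrarily little accuracy.

**THEOREM 3.1.** *Let $V$ be as in Theorem 2.3 and let $0<\varepsilon<1$. There are a ball $O$ and a space $U$ satisfying (a)–(c) of that theorem such that*
$$E(f,U)\le E(f,V)+\varepsilon$$
*for all $f\in C(K)$ with $\varepsilon\le f\le1/\varepsilon$.*

*Proof.* Let $g=\sum a_ie_i$ be a best one-sided approximation to $f$ from $V$. Since $0$ is feasible,
$$\|g\|_1\le2\|f\|_1\le2|K|/\varepsilon.$$
Hence $|a_i|\le A$ and $\|g\|_\infty\le A$, where $A$ is independent of $f$, $O$ and $\eta$.

Take $\eta=\varepsilon/A$ in (2.1) and put $u=\sum a_i\lambda_i$. Then
$$u\le(1-\theta)g+\theta\varepsilon\le f.$$
Moreover, $u=g$ outside $O$ and $|u-g|\le A+\varepsilon$ on $O$. It suffices to choose $O$ with $(A+\varepsilon)|O|\le\varepsilon$. ∎

**EXAMPLE.** Take $V=\Pi_N$ and $\varepsilon=2^{-N}$. We obtain $C^\infty$ spaces $U_N$ with Property B and $\dim U_N<2\dim\Pi_N$. If $f$ is strictly positive on $K$ and of class $C^r$ near $K$, then Jackson's theorem gives
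$$E(f,U_N)=O(N^{-r})=O\big((\dim U_N)^{-r/d}\big).$$
The same sequence works for every $r$. These spaces need not contain the constants, so the positivity of $f$ is a real restriction.

The next result concerns the uniform norm and has no sign restriction. We denote the modulus of continuity by $\omega(f,\cdot)$.

**THEOREM 3.2.** *There is a constant $C=C(K)$ with the following property. For every sufficiently small $\delta>0$ there are a space $U_\delta\subset C^\infty(K)$ and a linear map $T_\delta:C(K)\to U_\delta$ such that $U_\delta$ has Property B, contains the constants, and satisfies*
$$\dim U_\delta\le C\delta^{-d},\qquad \|f-T_\delta f\|_\infty\le\omega(f,3\delta),\qquad \|\nabla T_\delta f\|_\infty\le C\,\frac{\omega(f,3\delta)}{\delta}.$$

*Proof.* Let $\{x_i\}$ be a maximal $\delta$-separated subset of $K$. It has $O(\delta^{-d})$ points, and the open balls $B(x_i,\delta)$ cover $K$. Join $i$ and $i'$ when $0<|x_i-x_{i'}|<2\delta$. This graph is connected, and its degrees are bounded in terms of $d$. To each edge assign the tuple $(i,i',\dots,i')$.

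Divide the functions $\psi(4-|x-x_i|^2/\delta^2)$ by their sum to obtain a partition of unity $\{e_i\}$ on $K$. Then $|\nabla e_i|\le C/\delta$.

By convexity, each of the disjoint sets $B(x_i,\delta/2)\cap\operatorname{int}K$ contains a ball of radius $c_1\delta$, where $c_1=c_1(K)>0$. We can therefore choose disjoint balls $O_j$ of radius $c_2\delta$, one for each edge, each lying within $\delta/2$ of an endpoint of its edge. For $(\sigma_j,\theta_j)$ use translated and dilated copies of one fixed pair.

Let $U_\delta$ be given by (2.1) with $\eta=1$. It has Property B and dimension $O(\delta^{-d})$. The $\lambda_i$ form a nonnegative partition of unity, vanish outside $B(x_i,3\delta)$, and satisfy $|\nabla\lambda_i|\le C/\delta$. Put $T_\delta f=\sum f(x_i)\lambda_i$. The estimates follow from the bounded overlap of the supports and the identities
$$T_\delta f(x)-f(x)=\sum_i\big(f(x_i)-f(x)\big)\lambda_i(x),\qquad \nabla T_\delta f(x)=\sum_i\big(f(x_i)-f(x)\big)\nabla\lambda_i(x).\qquad∎$$

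In particular, $E(f,U_\delta)\le2|K|\,\omega(f,3\delta)$ for every continuous $f$. For Lipschitz $f$, we have $T_\delta f\to f$ in every Hölder norm of exponent less than one. Corollary 5.3 will show that approximation in $C^6$ is impossible when $d\ge2$.

## 4. Spaces Which Contain the Polynomials

We now leave the polynomials unchanged on all of $K$ and only add functions. Let $d\ge2$. We use the global analytic coordinates
$$t=x_1,\qquad z=(z_2,\dots,z_d),\qquad z_i=x_i-\exp(x_1^{\,i}).$$
The symbol $\partial_t$ denotes differentiation with $z$ fixed. No nonzero polynomial in $x$ vanishes on an arc of a curve $z=\text{const}$. Indeed, it would vanish on the whole curve, whereas the functions $t^{k_1}\exp(k_2t^2+\dots+k_dt^d)$ have distinct orders of growth as $t\to\infty$.

**LEMMA 4.1.** *Let $P\in\Pi_N\setminus\{0\}$. Suppose that there are a positive measure $\mu$ on $Z(P)$ and a bounded measurable $w\ge1$ such that*
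$$\int R\,d\mu=\int_KRw,\qquad R\in\Pi_N.\tag{4.1}$$
*Then $P$ has a zero in $\operatorname{int}K$ at which $\partial_tP\ne0$.*

*Proof.* Let $A$ be the product of the distinct real irreducible factors of $P$ which have odd multiplicity and take both signs on $K$. The nonzero polynomial $P/A$ does not change sign on $K$. By (4.1), it cannot vanish on all of $Z(P)$. Hence some factor $F$ of $A$ has multiplicity one in $P$.

Choose a segment in $\operatorname{int}K$ on which $F$ changes sign, and let $\xi$ be its direction. The polynomials $F$ and $(P/F)\,\partial_\xi F$ are coprime. Their resultant with respect to the variable along $\xi$ is therefore a nonzero polynomial in the remaining variables. After a small parallel displacement, the segment contains a zero of $F$ but no common zero of these two polynomials. At this point $P=0$ and $\partial_\xi P\ne0$.

Near this point, $Z(P)$ is a smooth hypersurface. If $\partial_tP$ vanished on it, the field $\partial_t$ would be tangent to it. Then $P$ would vanish on an arc $z=\text{const}$, which is impossible. ∎

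**THEOREM 4.2.** *Let $d\ge2$, $N\ge1$ and $1\le\Lambda<\infty$. There are nonnegative $C^\infty$ functions $v_1,\dots,v_J$, with disjoint supports in $\operatorname{int}K$, such that $U=\Pi_N+\operatorname{span}\{v_1,\dots,v_J\}$ has the following properties.*

(a) *Problem II has a unique solution for every $f\in C^1(K)$ and every objective $p(u)=\int_Kuw$ with $w$ measurable and $1\le w\le\Lambda$.*

(b) *$U$ has Property $B^1$. Thus, for $C^1$ data and any strictly positive objective, the solution set is a point or a segment.*

*Proof.* The functions $v_j$ will be supported in thin tubes which cross the zero sets described in Lemma 4.1.

*Choice of the tubes.* Fix a norm on $\Pi_N$. Let $\mathcal Q$ be the set of polynomials of norm one which satisfy the hypothesis of Lemma 4.1 with some $1\le w\le\Lambda$. The measures involved have mass at most $\Lambda|K|$. Both (4.1) and the condition $\int|P|\,d\mu=0$ are preserved when $P$ converges and $\mu$, $w$ converge weak-star. Hence $\mathcal Q$ is compact.

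By Lemma 4.1, each $P\in\mathcal Q$ has a cylinder
$$D=\{|t-t_D|\le2r_D,\ |z-z_D|\le r_D'\}\subset\operatorname{int}K$$
on which $P$ or $-P$ satisfies
$$\partial_tP>0,\qquad P<0\ \text{ for }t\le t_D-r_D,\qquad P>0\ \text{ for }t\ge t_D+r_D.\tag{4.2}$$
These conditions are open in $P$. Thus finitely many cylinders suffice for all $P$ in a relatively open neighborhood $\mathcal O$ of $\mathcal Q$ in the unit sphere.

Add small cylinders about the points of a unisolvent set for $\Pi_{2N}$ in $\operatorname{int}K$. Take them so small that any choice of one point from each is again unisolvent.

Denote all these cylinders by $D_1,\dots,D_J$, and write $t_j=t_{D_j}$, $r_j=r_{D_j}$. Choose distinct points $\zeta_j\in\mathbb R^{d-1}$ with $|\zeta_j-z_{D_j}|<r'_{D_j}$. This is possible because $d\ge2$. Define
$$\alpha(s)=\frac{\psi(2-|s|)}{\psi(2-|s|)+\psi(|s|-1)},\qquad \beta(z)=\psi(1-|z|^2),$$
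$$v_j=\alpha\Big(\frac{t-t_j}{r_j}\Big)\,\beta\Big(\frac{z-\zeta_j}{\varepsilon}\Big).$$
For small $\varepsilon$ these are $C^\infty$ functions with disjoint supports, and $\operatorname{supp}v_j\subset D_j$.

We need two properties of them. First, $\alpha$ increases on $[-2,-1]$, equals $1$ on $[-1,1]$, and decreases on $[1,2]$. Hence (4.2) on $D_j$ implies
$$\partial_t(P/v_j)>0\quad\text{on }\{v_j>0\}.\tag{4.3}$$

Second, $|\alpha'|/\alpha\to\infty$ as $\alpha\to0^+$, and $|\nabla\beta|/\beta\to\infty$ as $\beta\to0^+$. If $0<v_j<\delta$, one of its two factors is less than $\sqrt\delta$. Taking gradients in the coordinates $(t,z)$, we obtain, for small $\delta$,
$$v_j\le\phi(\delta)\,|\nabla v_j|\quad\text{on }\{0<v_j<\delta\}.\tag{4.4}$$
Here $\phi(\delta)\to0$ as $\delta\to0$, and $\phi$ is independent of $j$ and of $\varepsilon\le1$.

*Proof of (a).* Suppose that (a) fails for a sequence $\varepsilon\to0$. For each such $\varepsilon$, Lemma 1.3 gives a nonzero
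$$u=P+\sum_jc_jv_j,\qquad P\in\Pi_N,$$
a weight $1\le w\le\Lambda$, and a measure $\mu$. Since $\int v_j\,d\mu>0$, the function $u$ has a singular zero in every set $\{v_j>0\}$.

If $P=0$, this forces all $c_j=0$. Thus $P\ne0$, and we normalize $\|P\|=1$. Each $P/v_j$ has a critical point, so (4.3) shows that $P\notin\mathcal O$.

We estimate $P$ on $\operatorname{supp}\mu$. Where all $v_j$ vanish, $P=u=0$. Where $0<v_j<\delta$, we have $P=-c_jv_j$ and $\nabla P=-c_j\nabla v_j$, so $|P|\le C\phi(\delta)$ by (4.4). The remaining points have total mass at most
$$\frac1\delta\sum_j\int v_j\,d\mu\le\frac\Lambda\delta\sum_j\int_Kv_j\le\frac{C\varepsilon^{d-1}}\delta.$$
Since $\mu(K)\le\Lambda|K|$, it follows that
$$\int|P|\,d\mu\le C\phi(\delta)+C\varepsilon^{d-1}/\delta.$$
Letting first $\varepsilon\to0$ and then $\delta\to0$, we find that $\int|P|\,d\mu\to0$.

Pass to a subsequence along which $P$ converges and $\mu$, $w$ converge weak-star. The limit of $P$ belongs to $\mathcal Q$ but not to $\mathcal O$, a contradiction. Thus (a) holds for all small $\varepsilon$.

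*Proof of (b).* Let $u,\tilde u\in U$ be linearly independent, with polynomial parts $P,\tilde P$. If $Z_1(u)\cap Z_1(\tilde u)$ misses some set $\{v_j>0\}$, then $v_j$ is the function required in Definition 1.1.

Otherwise each $D_j$ contains a point at which both $(P,\nabla P)$ and $(\tilde P,\nabla\tilde P)$ are multiples of $(v_j,\nabla v_j)$. At these points, in the original coordinates,
$$P\nabla\tilde P-\tilde P\nabla P=0.$$
The components of this expression belong to $\Pi_{2N}$, so they vanish identically. Hence $P$ and $\tilde P$ are linearly dependent. Some nontrivial combination of $u$ and $\tilde u$ is then of the form $\sum c_jv_j$ and has a zero in each $\{v_j>0\}$. It must be zero, a contradiction. ∎

*Remark.* The number $J$ in Theorem 4.2 comes from compactness. In contrast to Theorem 2.3, we obtain no explicit bound for it.

## 5. An Obstruction in Several Variables

Theorem 2.3 changes the given space on a ball, and Theorem 4.2 restricts the weights. We now show that, for sufficiently smooth spaces, one cannot dispense with both concessions.

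Any fixed configuration of singular zeros can be avoided by the support of an added function, as in Section 4. We therefore produce the singular zeros at two scales. A rescaled model supplies some of them near one point, in the manner of Viro's patchworking [14]. An auxiliary semi-infinite program supplies the others. The model is a sum of Chebyshev polynomials, a construction of nodal hypersurfaces associated with Chmutov (cf. [2]).

Let $T_6(\cos s)=\cos6s$, and put
$$Q(y)=\frac1{32}\Big(\sum_{i=1}^dT_6(y_i)+d-2\Big).$$
Its leading form is $q(y)=\sum_i y_i^6$.

**LEMMA 5.1.** *Let $d\ge2$. There is a finite set $S$ of singular zeros of $Q$, all with invertible Hessian, such that:*

(a) *the evaluations at the points of $S$ are linearly independent on $\Pi_6$;*

(b) *no nonzero member of $\Pi_6$ which is nonnegative on $\mathbb R^d$ vanishes on $S$.*

*Proof.* The critical points of $T_6$ are nondegenerate. Its value is $1$ on $A=\{\pm1/2\}$ and $-1$ on $B=\{0,\pm\sqrt3/2\}$. Let $S_d$ consist of the points with one coordinate in $A$ and all the others in $B$. These are singular zeros of $Q$ with invertible Hessian. We show by induction that (b) holds for $S_d$. Let $P\in\Pi_6$ be nonnegative and vanish on $S_d$.

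For $d=2$, consider the ellipses
$$s\mapsto(\cos s,\cos(s+\vartheta)),\qquad \vartheta=\pi/6,\ \pi/2.$$
Each meets $S_2$ at eight parameter values modulo $2\pi$, namely the multiples of $\pi/6$ for which neither $s$ nor $s+\vartheta$ is a multiple of $\pi$. The restriction of $P$ is a nonnegative trigonometric polynomial of degree at most six with eight double zeros, so it vanishes identically. All but finitely many lines through the origin meet the two ellipses in four distinct points. On such a line $P$ has four double zeros and hence vanishes. Thus $P=0$.

For $d\ge3$, the induction hypothesis shows that $P$ vanishes on the hyperplanes $y_d=b$, $b\in B$. Being nonnegative, it equals $c\prod_{b\in B}(y_d-b)^2$. A point of $S_d$ with $y_d\in A$ gives $c=0$.

Finally, choose $S\subset S_d$ so that its evaluations form a basis for the span of the evaluations at $S_d$. ∎

If $0\in\operatorname{int}K$ and $u$ is of class $C^6$ near $0$, let $\tau u\in\Pi_6$ denote its Taylor polynomial at $0$.

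**THEOREM 5.2.** *Let $d\ge2$ and $0\in\operatorname{int}K$. Suppose that the members of $U\subset C^1(K)$ are of class $C^6$ near $0$, and that:*

(a) *$\tau U=\Pi_6$;*

(b) *some $u_0\in U$ satisfies $\tau u_0=q$ and $u_0>0$ on $K\setminus\{0\}$.*

*Then $U$ does not have Property B.*

*Proof.* Choose a linear right inverse $L:\Pi_6\to U$ of $\tau$ with $Lq=u_0$, and put $G=\ker\tau$. We use the $L_1(K)$ norm on $U$, and the sum of the absolute values of the coefficients as the norm on $\Pi_6$. For $R\in\Pi_6$ and $0<\varepsilon\le1$, write
$$R_\varepsilon(x)=\varepsilon^6R(x/\varepsilon).$$
Then $\|R_\varepsilon\|\le\|R\|$. All constants below are independent of $\varepsilon$.

Taylor's theorem and finite dimensionality give $|(u-\tau u)(x)|\le C\|u\|\,|x|^6$ on $K$. Hence
$$|LR_\varepsilon(x)|\le C\|R\|\,(\varepsilon^6+|x|^6),\qquad x\in K.\tag{5.1}$$
They also give
$$\varepsilon^{-6}(u-\tau u)(\varepsilon\,\cdot)\longrightarrow0\quad\text{in }C^2\text{ on bounded sets},\tag{5.2}$$
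uniformly for $u$ in bounded subsets of $U$.

*Step 1: Positivity away from the origin.* By (b), there is $c>0$ with $u_0\ge4c|x|^6$ on $K$. For $\rho\ge1$ put $K_\varepsilon=\{x\in K:|x|\ge\rho\varepsilon\}$. Since $Q-q$ has degree less than six, on $K_\varepsilon$ we have
$$|LR_\varepsilon-u_0|\le C\big(\rho^{-1}+\varepsilon+\|R-Q\|\big)|x|^6,$$
with $C$ independent of $\rho$.

Fix $\rho$ so large that $C/\rho\le c$ and $S\subset B(0,\rho)$. Then fix a small closed ball $\mathcal B\subset\Pi_6$ centered at $Q$. For all small $\varepsilon$,
$$LR_\varepsilon(x)\ge c|x|^6,\qquad x\in K_\varepsilon,\quad R\in\mathcal B.\tag{5.3}$$

*Step 2: Persistence of the singular zeros.* By Lemma 5.1(a), there are $\ell_s\in\Pi_6$, $s\in S$, with $\ell_s(s')=\delta_{ss'}$. For $h\in C^2(\overline{B(0,\rho)})$ consider the equations
$$(R+h)(y_s)=0,\qquad \nabla(R+h)(y_s)=0\qquad(s\in S),$$
where $R=Q+\sum_st_s\ell_s$ and the unknowns are $(t_s,y_s)_{s\in S}$.

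At $h=0$ they have the solution $t_s=0$, $y_s=s$. The Jacobian there is block triangular, and its diagonal blocks are the identity and the Hessians of $Q$. By the implicit function theorem there is a solution $R=\mathcal R(h)$, $y_s=y_s(h)$, continuous for small $h$, with $\mathcal R(0)=Q$ and $y_s(0)=s$.

*Step 3: An auxiliary program.* For $R\in\mathcal B$, let $\Gamma(R)$ be the set of solutions of
$$\text{minimize }\int_Kg\quad\text{over }g\in G,\quad\text{subject to }\ LR_\varepsilon+g\ge0\ \text{ on }K_\varepsilon.\tag{5.4}$$
By (5.3), $g=0$ is strictly feasible. If $g$ is feasible and $\int_Kg\le0$, then
$$\|g\|\le2\int_K\max(-g,0)\le C+2|B(0,\rho\varepsilon)|\,\|g\|_\infty.$$
For small $\varepsilon$ the last term is at most $\|g\|/2$. Hence $\|g\|\le M$, with $M$ independent of $\varepsilon$ and $R$. Thus $\Gamma(R)$ is a nonempty compact convex subset of $G_M=\{g\in G:\|g\|\le M\}$.

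For fixed $\varepsilon$, the graph of $\Gamma$ is closed. Indeed, let $R_k\to R$ and $g_k\to g$ with $g_k\in\Gamma(R_k)$. Then $g$ is feasible for $R$. If $\gamma$ is feasible for $R$ and $0<a<1$, then $a\gamma$ is strictly feasible for $R$, hence feasible for $R_k$ when $k$ is large. Therefore $\int g\le a\int\gamma$, and we let $a\to1$.

*Step 4: A function with both sets of zeros.* For $(R,g)\in\mathcal B\times G_M$ put
$$u=LR_\varepsilon+g,\qquad h_{R,g}(y)=\varepsilon^{-6}u(\varepsilon y)-R(y).$$
Since $\tau u=R_\varepsilon$, (5.2) shows that $h_{R,g}\to0$ in $C^2(\overline{B(0,\rho)})$, uniformly in $(R,g)$. For small $\varepsilon$, Kakutani's fixed point theorem therefore applies to the correspondence
$$(R,g)\longmapsto\{\mathcal R(h_{R,g})\}\times\Gamma(R)$$
on $\mathcal B\times G_M$. Let $(R,g)$ be a fixed point and $u\ne0$ the associated function.

By Step 2, $u$ has singular zeros at points $\varepsilon y_s$, where $y_s\to s$ as $\varepsilon\to0$.

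Also, $u\ge0$ on $K_\varepsilon$. On the sphere $|x|=\rho\varepsilon$ we have $g=o(\varepsilon^6)$ by (5.2), so $u>0$ there by (5.3). Every zero of $u$ in $K_\varepsilon$ is therefore a local minimum on $K$ and belongs to $Z_1(u)$.

The Kuhn–Tucker theorem for (5.4) gives a positive measure $\mu$ on these zeros, possibly the zero measure, such that
$$\int_K\gamma=\int\gamma\,d\mu,\qquad\gamma\in G.\tag{5.5}$$
By (5.3),
$$c\int|x|^6\,d\mu\le\int LR_\varepsilon\,d\mu=-\int g\,d\mu=-\int_Kg\le M.\tag{5.6}$$

*Step 5: The contradiction.* Suppose that $U$ has Property B. For each small $\varepsilon$ there is a nonzero $v\ge0$ in $U$ which vanishes at the points $\varepsilon y_s$ and on $\operatorname{supp}\mu$. After scaling, write
$$v=LA_\varepsilon+\gamma,\qquad A\in\Pi_6,\quad\gamma\in G,\quad\|A\|+\|\gamma\|=1.$$
Both $A$ and $\gamma$ depend on $\varepsilon$.

By (5.2), $\varepsilon^{-6}v(\varepsilon y)-A(y)\to0$ locally uniformly. Every limit point of $A$ is consequently nonnegative on $\mathbb R^d$ and vanishes on $S$. Lemma 5.1(b) gives $A\to0$. Hence $\|\gamma\|\to1$ and
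$$\int_Kv=\|v\|\longrightarrow1.$$

On the other hand, $\gamma=-LA_\varepsilon$ on $\operatorname{supp}\mu$, so (5.5) gives
$$\int_Kv=\int_KLA_\varepsilon-\int LA_\varepsilon\,d\mu.$$
Since $|x|\ge\varepsilon$ on $\operatorname{supp}\mu$, estimates (5.1) and (5.6) bound the right-hand side by $C\|A\|$, which tends to zero. This is a contradiction. ∎

**COROLLARY 5.3.** *Let $d\ge2$.*

(a) *If $\Pi_6\subset U\subset C^1(K)$ and the members of $U$ are of class $C^6$ near some interior point, then $U$ does not have Property B.*

(b) *There is $\delta_0=\delta_0(K)>0$ such that every space $U\subset C^6(K)$ with Property B, whatever its dimension, satisfies*
$$\max_{|\alpha|\le6}\ \operatorname{dist}_{C^6(K)}(x^\alpha,U)\ge\delta_0.$$

(c) *For $N\ge6$, the least $k$ such that $\Pi_N$ lies in a finite-dimensional $C^\infty$ space with Property $B^k$ is $k=1$.*

*Proof.* For (a), translate the point to $0$ and take $u_0=q$ in Theorem 5.2.

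For (b), we may again assume that $0\in\operatorname{int}K$. If all the distances are less than $\delta$, there is a linear map $L_0:\Pi_6\to U$ with $\|L_0R-R\|_{C^6}\le\delta\|R\|$. For small $\delta$, the map $\tau L_0$ is invertible and differs from the identity by $O(\delta)$. Put $u_0=L_0(\tau L_0)^{-1}q$. Then $\tau u_0=q$ and $\|u_0-q\|_{C^6}\le C\delta$, where $C$ depends only on $K$. Taylor's theorem on the convex set $K$ gives $|u_0-q|\le C'\delta|x|^6$. Hence $u_0>0$ on $K\setminus\{0\}$ for small $\delta$, and Theorem 5.2 applies.

Assertion (c) follows from (a) and Theorem 4.2(b). ∎

*Remark 5.4.* We do not claim that the degree six is optimal. We also leave open whether Corollary 5.3(a) holds for all $C^1$ spaces without the local smoothness assumption, and whether spaces with Property B can approximate every smooth function in the $C^1$ norm when $d\ge2$.
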